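# A Threshold at 1/4 for the Continuity of the Limit of Stochastic Approximation Algorithms, With Application to Urn Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idriss and Lasmar proved that a slow stochastic approximation algorithm with random steps converges, after rescaling, to a random vector $Z$, and asked whether its law is continuous. We answer this question in their non-resonant regime, for bounded noise whose conditional covariance approaches a positive definite matrix at a polynomial rate. Let $\lambda$ be the smallest real part of an eigenvalue of the Jacobian. If $\lambda>1/4$, then $Z$ always has a density. If $\lambda=1/4$, admissible steps can make its law singular, and in dimension one we find the optimal small-ball exponent. If $\lambda<1/4$, they can confine $Z$ to countably many hypersurfaces, and never to a set of smaller dimension. In dimension one, $Z$ is then almost surely a dyadic rational. We also construct an urn, with a fixed Hölder urn function and one ball added per draw, whose limit is almost surely a dyadic rational.

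## 1 Introduction

### 1.1 The Stochastic Approximation Algorithms

When the slope $\lambda$ of the drift at its root is less than $1/2$, the error of a Robbins–Monro algorithm with steps $1/n$ has order $n^{-\lambda}$. Major and Révész [MR73] showed that the rescaled error then converges almost surely. Renlund [Ren11] allowed random steps, Zhang [Zha16] treated general Jacobians, and Idriss and Lasmar [IL18] treated random steps in $\mathbb R^d$. We work with the class of [Ren11, IL18], writing the drift as $-h$.

Throughout, $E_n$ is conditional expectation given $\mathcal F_n$, and $c,C$ are positive constants that may change from line to line.

**Definition 1.** A stochastic approximation algorithm is an adapted process $(Z_n)_{n\ge n_0}$ in $[0,1]^d$ such that
$$Z_{n+1}=Z_n+\frac1{\gamma_{n+1}}\big(-h(Z_n)+Y_{n+1}\big),$$
where $h$ is bounded, $Y_n$ and $\gamma_n$ are adapted, and
$$c/n\le 1/\gamma_n\le C/n,\qquad |Y_n|\le C,\qquad |E_n(Y_{n+1}/\gamma_{n+1})|\le C/n^2 .$$

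The paper [IL18] ends by asking about the law of the rescaled limit, and in particular about its continuity.

### 1.2 General Urn Models

The urn of Hill, Lane and Sudderth [HLS80] is given by a function $f:[0,1]\to[0,1]$. At time $n$ it holds $n$ balls, of which a proportion $Z_n$ is white. One ball is then added, and it is white with probability $f(Z_n)$.

Densities for the rescaled limit are known in models with affine drift. These include large two-colour Pólya urns [CPS11], affine urns with multiple drawings [KS17], and the elephant random walk [GLR23]. For nonlinear $f$, the law of the limit is the subject of Open Problem 2.12 in [MRS24]. We know of no earlier example with non-degenerate noise in which the limit is purely atomic or singular.

### 1.3 Main Assumptions

We normalise so that $n/\gamma_n\to1$. Fix $r>0$ and $K>0$. An algorithm is *admissible* if the following conditions hold, with deterministic constants.

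**(H1)** $Z_n\to\Theta$ almost surely, where $\Theta\in(0,1)^d$ and $h(\Theta)=0$.

**(H2)** $h$ is $C^\infty$ near $\Theta$. The smallest and largest real parts $\lambda,\Lambda$ of the eigenvalues of $\Gamma=\nabla h(\Theta)$ satisfy $0<\lambda\le\Lambda<\min(1/2,2\lambda)$.

**(H3)** $|n/\gamma_{n+1}-1|\le K|Z_n-\Theta|^r+C/n$.

**(H4)** $\|E_n(Y_{n+1}Y_{n+1}^{\mathsf T})-\Sigma\|\le C(|Z_n-\Theta|+1/n)^c$ for a positive definite matrix $\Sigma$.

The spectral condition in (H2) is that of [IL18, Theorem 3(1)]. For $r=1$, (H3) is their assumption (A3), because $|Z_{n+1}-Z_n|\le C/n$. Condition (H4) strengthens their (A5).

A *feedback rule* specifies numbers $u_n$, as measurable functions of $Z_{n_0},\dots,Z_n$, such that
$$|u_n|\le\min\big(K|Z_n-\Theta|^r,\tfrac12\big).$$
An algorithm *follows* the rule if $1/\gamma_{n+1}=(1+u_n)/n$.

**Example.** For each bounded $h$ satisfying (H2) at an interior zero $\Theta$, every feedback rule with $n_0$ large is followed by some admissible algorithm. Choose a Euclidean norm and a small $\varrho$ such that $\langle z,h(\Theta+z)\rangle\ge c_0|z|^2$ for $|z|\le\varrho$. Take $Y_n$ i.i.d., centred and non-degenerate, with $|Y_n|\le c_0\varrho/2$, and start at $\Theta$.

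For small $t$ we have $|z-th(\Theta+z)|\le(1-c_0t/2)|z|$, so the ball of radius $\varrho$ is invariant. The variable $V_n=|Z_n-\Theta|^2$ satisfies
$$E_nV_{n+1}\le(1-c/n)V_n+Cn^{-2}.\tag{1}$$
By the supermartingale convergence theorem, (1) implies that $V_n$ converges and $\sum V_n/n<\infty$. Hence $V_n\to0$.

### 1.4 Notations

We put
$$z_n=Z_n-\Theta,\qquad n^\Gamma=e^{\Gamma\log n},\qquad \nu=\tfrac12-\lambda,\qquad \lambda_*=\frac1{2r+2}.$$
Thus **$\lambda_*=1/4$ under assumption (A3) of [IL18]**.

Fix an eigenvalue $\mu$ of $\Gamma$ with $\operatorname{Re}\mu=\lambda$, and a nonzero linear form $\ell:\mathbb R^d\to\mathbb C$ with $\ell\Gamma=\mu\ell$. We take $\ell$ real if $\mu$ is real, and $\ell z=z$ if $d=1$.

### 1.5 Aim of the Paper

We determine exactly when (H1)–(H4) force the limit to have a density, and how far this can fail. After time $n$, the noise moves the slowest rescaled coordinate by about $n^{-\nu}$. The freedom allowed by (H3) can move it by about $n^{-r\lambda}$. These orders agree at $\lambda=\lambda_*$.

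The value $1/4$ is already known as the point where the quadratic part of the drift enters the second-order centring [MRS24, Corollary 2.17]. Here it decides the type of the limit law.

Several tools have antecedents. Lemma 3 combines Lindeberg's method with the idea of freezing coefficients in [FP10]. The singular example is modelled on Riesz products. Bang-bang drifts maximise the densities of Itô processes with bounded drift [BK16], and [GPZ14] studies localisation by control of the variance. The exponent in Theorem 3 also arises for Brownian motion below a square-root boundary [Uch80].

### 1.6 Organization of the Paper

Sections 2 and 3 state the results for algorithms and for urns. Section 4 contains the lemmas, and Sections 5 and 6 the proofs. Examples and a discussion close the paper.

## 2 Main Results

The first theorem gives the regularity that survives every admissible choice of steps.

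**Theorem 1.** For every admissible algorithm, $n^\Gamma(Z_n-\Theta)$ converges almost surely to a random vector $Z$. If $A$ is a Lebesgue-null Borel set invariant under $(e^{t\Gamma})_{t\in\mathbb R}$, then $P(Z\in A)=0$. Moreover, $Z$ charges no Borel set of zero $(d-1)$-dimensional Hausdorff measure.

In particular $\ell Z\ne0$ almost surely, and $Z$ has no atoms if $d\ge2$.

**Theorem 2.** Fix $h$ satisfying (H2), and any $r,K>0$.

1. If $\lambda>\lambda_*$, then $Z$ has a density for every admissible algorithm.
2. If $\lambda=\lambda_*$, there is a feedback rule such that the law of $Z$ is singular for every admissible algorithm following it.
3. If $\lambda<\lambda_*$, there is a feedback rule such that, for every admissible algorithm following it, $|\ell Z|$ is almost surely a positive dyadic rational. If also $d=1$ and $h(x)=\lambda(x-\Theta)$, then almost surely
$$Z_n-\Theta=n^{-\lambda}Z+O\big(n^{(r+1)\lambda-1}\log n\big).\tag{2}$$

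In part 3, $Z$ lies on a fixed countable union of hyperplanes or elliptic cylinders. The dimension $d-1$ in Theorem 1 is therefore optimal.

At the threshold, in dimension one, we can say exactly how much mass a point can attract. Put $\alpha(0)=1$. For $b>0$, let $\alpha(b)$ be the unique $\alpha\in(0,1)$ such that
$$\int_0^\infty t^{-\alpha}(t-b)\,e^{-(t-b)^2/2}\,dt=0.\tag{3}$$
Existence and uniqueness are proved in Lemma 6.

**Theorem 3.** Let $d=1$, $\lambda=\lambda_*$ and $\Sigma=\sigma^2$. Fix $x\in\mathbb R$ and put
$$b=\frac{\lambda K|x|^{r+1}}{\sigma}\sqrt{\frac2\nu}.$$

1. For every admissible algorithm there is $C$ such that $P(|Z-x|\le t)\le Ct^{\alpha(b)}$ for $0<t\le1$. In particular $Z$ has no atoms.
2. There is a feedback rule, depending on $x$, such that every admissible algorithm following it satisfies $P(|Z-x|\le t)\ge ct^{\alpha(b)}$ for $0<t\le 1$ and some $c>0$.

For $r=1$ the parameter is $b=Kx^2/(\sqrt2\,\sigma)$.

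## 3 Application to Urn Models

Atoms can also occur with deterministic steps and a drift that does not depend on time.

**Theorem 4.** Let $\theta\in(0,1)$, $\lambda\in(0,1/2)$ and $r>0$. Consider urn functions
$$f(x)=\theta+(1-\lambda)(x-\theta)+g(x),\qquad g(x)=O(|x-\theta|^{1+r}).$$

1. Suppose $Z_n\to\theta$ almost surely. Then $Z=\lim n^\lambda(Z_n-\theta)$ exists and is nonzero almost surely. It has a density if $\lambda>\lambda_*$, and no atoms if $\lambda=\lambda_*$.
2. Suppose $\lambda<\lambda_*$, and let $0<\chi<1/4$. There is such an urn function, $\chi$-Hölder on $[0,1]$ and $C^\infty$ on $[0,1]\setminus\{\theta\}$, with the following property. For every initial composition, almost surely, $Z_n\to\theta$ and $Z$ is a nonzero dyadic rational.

The construction uses the fact that a proportion $k/p$ with $p$ prime reveals its denominator. At prime times, the urn function can therefore read the time from the proportion.

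## 4 Preliminaries

We use two standard facts. The first is Chung's lemma: if $b_n\ge0$ and
$$b_{n+1}\le(1-a/n+Cn^{-1-c})b_n+Cn^{-1-a'}$$
with distinct $a,a'>0$, then $b_n=O(n^{-\min(a,a')})$.

The second follows from Azuma's inequality, a union bound and the Borel–Cantelli lemma. If $(m_n)$ are uniformly bounded martingale differences, then almost surely, for all large $N=2^j$ and all $N\le a\le a'\le2N$,
$$\Big|\sum_{a\le n<a'}n^{\lambda-1}m_{n+1}\Big|\le CN^{\lambda-1}\sqrt{(a'-a)\log N}.\tag{4}$$

**Lemma 1.** An admissible algorithm satisfies, with deterministic constants,
$$z_{n+1}=z_n-\frac{1+u_n}{n}h(Z_n)+\frac{\varepsilon_{n+1}}n+O(n^{-2}).\tag{5}$$
Here $u_n$ is $\mathcal F_n$-measurable, $|u_n|\le K|z_n|^r$, and $(\varepsilon_n)$ are bounded martingale differences satisfying (H4). If the algorithm follows a feedback rule, $u_n$ is given by that rule. Almost surely, $|z_n|\le n^{-\lambda+o(1)}$.

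*Proof.* Put $a_{n+1}=n/\gamma_{n+1}$. Let $\varepsilon_{n+1}$ be $a_{n+1}(Y_{n+1}-h(Z_n))$ minus its conditional mean. Let $u_n$ be $E_na_{n+1}-1$ truncated at $\pm K|z_n|^r$. Definition 1 and (H3) give (5). They also give $\varepsilon_{n+1}-Y_{n+1}=O(|z_n|^r+1/n)$, so (H4) carries over.

By Azuma's inequality, $\sum_{k\ge n}\varepsilon_{k+1}/k=O(n^{-1/2}\log n)$ almost surely. Since $z_n\to0$, the vector $w_n=z_n+\sum_{k\ge n}\varepsilon_{k+1}/k$ satisfies
$$w_{n+1}=(I-\Gamma/n)w_n+o(|w_n|/n)+O(n^{-3/2}\log n).$$
For each $\lambda'<\lambda$ there is a norm in which $\|I-\Gamma/n\|\le1-\lambda'/n$ for large $n$. Chung's lemma, applied pathwise, gives the rate. ∎

From now on we use only (H1), (H2), the boundedness of $h$ and $Z_n$, and (5) with the stated properties of $u_n$ and $\varepsilon_n$.

**Lemma 2 (Poincaré).** Fix an integer $q>1/\lambda$. There is a smooth map $\Phi(z)=z+O(|z|^2)$ such that
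$$D\Phi(z)\,h(\Theta+z)=\Gamma\Phi(z)+O(|z|^q)\qquad(\Theta+z\in[0,1]^d).$$
If $d=1$, we may take $c\le\Phi'\le C$ on $\mathbb R$.

*Proof.* On homogeneous polynomial maps of degree $k\ge2$, the operator $\Psi\mapsto D\Psi(z)\Gamma z-\Gamma\Psi(z)$ has eigenvalues $\mu_{i_1}+\dots+\mu_{i_k}-\mu_j$, where the $\mu_i$ are the eigenvalues of $\Gamma$. Their real parts are at least $2\lambda-\Lambda>0$. We can therefore solve for a polynomial $\Phi$ degree by degree. Changing $\Phi$ away from $0$ affects only the constant in the remainder. ∎

For linear $h$ we take $\Phi(z)=z$. Put
$$y_n=\Phi(z_n),\qquad X_n=n^\Gamma y_n,\qquad \hat\varepsilon_{n+1}=D\Phi(z_n)\varepsilon_{n+1}.$$
The $\hat\varepsilon_n$ are again bounded martingale differences satisfying (H4). Taylor's formula gives
$$y_{n+1}=\Big(I-\frac{1+u_n}n\Gamma\Big)y_n+\frac{\hat\varepsilon_{n+1}}n+O\big(n^{-2}+|z_n|^q/n\big).\tag{6}$$
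The bound on the remainder is $\mathcal F_n$-measurable, and it is almost surely $O(n^{-2})$ by Lemma 1.

**Lemma 3 (density criterion).** Let $U_n$ be adapted random vectors with $U_n\to U$ almost surely. Let $B_n$ be invertible $\mathcal F_{n-1}$-measurable matrices with $B_n\to0$ almost surely. Fix a positive definite $Q$ and put
$$\Delta_n=B_n^{-1}(U_{n+1}-U_n),\qquad D_n=(B_n^{-1}B_{n+1})Q(B_n^{-1}B_{n+1})^{\mathsf T}-Q,$$
$$e_n=|E_n\Delta_n|+\|E_n(\Delta_n\Delta_n^{\mathsf T})+D_n\|+E_n|\Delta_n|^3+\|D_n\|^{3/2}.$$
If $\sum e_n<\infty$ almost surely, then $U$ has a density.

*Proof.* Let $\varphi_V$ be the centred Gaussian density with covariance $V$. Taylor's formula and the heat equation give, in $L^1(\mathbb R^d)$,
$$\varphi_{Q+D}(\cdot-a)=\varphi_Q-a\cdot\nabla\varphi_Q+\tfrac12\operatorname{tr}\big((aa^{\mathsf T}+D)\nabla^2\varphi_Q\big)+O(|a|^3+\|D\|^{3/2}).$$
This holds whenever $Q+D$ is positive definite, since the bound is trivial outside a neighbourhood of $(a,D)=(0,0)$.

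For continuous $F:\mathbb R^d\to[0,1]$, let $P_n=\int F(U_n+B_nw)\varphi_Q(w)\,dw$. Then
$$P_{n+1}=\int F(U_n+B_nw)\,\varphi_{Q+D_n}(w-\Delta_n)\,dw.$$
Hence $|E_nP_{n+1}-P_n|\le Ce_n$, with $C$ independent of $F$.

Let $T$ be the first $n\ge N$ such that $\sum_{k=N}^ne_k>\delta$. Then $EP_{n\wedge T}\le EP_N+C\delta$. Since $P_n\to F(U)$,
$$E[F(U);T=\infty]\le EP_N+C\delta.$$
Let $F$ decrease to the indicator of a compact null set $A$. Then $EP_N\to0$, so
$$P(U\in A)\le C\delta+P\Big(\sum_{k\ge N}e_k>\delta\Big).$$
Let $N\to\infty$ and then $\delta\to0$. Inner regularity completes the proof. ∎

For the next lemma fix $\rho\in(0,1)$, and put $I_j=[2^j,2^{j+1})$ and $\delta_j=2^{-\lfloor\rho j\rfloor}$. For $n\in I_j$, let $s_n(t)=1$ if $t$ is at least its nearest point in $\delta_j\mathbb Z$, and let $s_n(t)=-1$ otherwise. Ties between nearest points are broken downwards. For a real sequence $(R_n)$, write
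$$S(a,a')=\sum_{a\le n<a'}s_n(R_n)(R_{n+1}-R_n).$$

**Lemma 4 (locking).** Suppose $0<e_j=o(\delta_j)$ and, for all large $j$:

- (i) $|R_{n+1}-R_n|\le e_j$ for $n\in I_j$;
- (ii) $S(a,a')\le e_j$ for $2^j\le a\le a'\le2^{j+1}$;
- (iii) $S(2^j,2^{j+1})\le-\delta_j$.

Then $R_n$ converges to a dyadic rational $R$, and $|R_n-R|\le3(e_{j-1}+e_j)$ for $n\in I_j$ and $j$ large.

*Proof.* For $2^j\le n\le2^{j+1}$, let $d_n$ be the distance from $R_n$ to $\delta_j\mathbb Z$. If $d_n\ge e_j$, the next step does not cross the nearest grid point, so $d_{n+1}\le d_n+S(n,n+1)$. If $d_n<e_j$, then $d_{n+1}\le2e_j$. Considering the last earlier index at which the distance is less than $e_j$, we get
$$d_n\le\max\{d_{2^j}+S(2^j,n),\ 3e_j\}.\tag{7}$$
By (iii), $R_{2^{j+1}}$ is within $3e_j$ of some $R\in\delta_j\mathbb Z\subset\delta_{j+1}\mathbb Z$.

Throughout the next block, (7) bounds the distance to the grid by $3(e_j+e_{j+1})$. This bound and the step sizes are $o(\delta_{j+1})$, because $\delta_{j+1}\ge\delta_j/2$. So the nearest grid point remains $R$. Induction on $j$ proves the lemma. ∎

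**Lemma 5.** Let $S_j=\sum_{n\ge a_j}d_{j,n}$, where $a_j\to\infty$, $d_{j,n}$ is $\mathcal F_{n+1}$-measurable, and $E_nd_{j,n}=0$. Suppose $|d_{j,n}|\le c_{j,n}$ for constants satisfying $\sup_j\sum_nc_{j,n}^2<\infty$ and $\sup_nc_{j,n}\to0$. If $V_j=\sum_nE_nd_{j,n}^2\to V$ almost surely, then $E_{a_j}e^{iS_j}\to e^{-V/2}$ in $L^1$.

*Proof.* We have $E_n\exp(id_{j,n}+\frac12E_nd_{j,n}^2)=1+O(c_{j,n}^3)$. The $V_j$ are uniformly bounded, so telescoping gives $E_{a_j}e^{iS_j+V_j/2}=1+o(1)$. Finally, $V_j-E_{a_j}V\to0$ in $L^1$. ∎

**Lemma 6.** For $b\ge0$, the number $\alpha=\alpha(b)$ is well defined. There is a positive even function $F\in C^2(\mathbb R)$, decreasing on $[0,\infty)$, with
$$F''+\xi F'+b|F'|=-\alpha F.\tag{8}$$
Moreover, $F''$ is locally Lipschitz, $F(\xi)\le Ce^{-\xi^2/4}$, and $|F^{(k)}(\xi)|\le C(1+|\xi|)^kF(\xi)$ for $k\le3$ and $\xi\neq0$.

*Proof.* For $b=0$ take $F(\xi)=e^{-\xi^2/2}$. For $b>0$, equation (3) says that the probability density proportional to $t^{-\alpha}e^{-(t-b)^2/2}$ on $(0,\infty)$ has mean $b$. This mean exceeds $b$ at $\alpha=0$ and tends to $0$ as $\alpha\uparrow1$. Its derivative in $\alpha$ is $-\operatorname{Cov}(t,\log t)<0$. So there is exactly one root.

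Put
$$F(\xi)=\int_0^\infty t^{-\alpha}e^{-(t+|\xi|-b)^2/2}\,dt.$$
For $\xi>0$ and $y=\xi-b$, integration by parts gives
$$F''+yF'=\int_0^\infty t^{-\alpha}\big(t(t+y)-1\big)e^{-(t+y)^2/2}\,dt=-\alpha F.$$
By (3), $F'(0+)=0$, so $F$ is $C^2$ and $F''$ is locally Lipschitz. Since $(e^{y^2/2}F')'<0$, we have $F'<0$ on $(0,\infty)$. This proves (8).

The Gaussian bound is immediate. The derivative bounds hold because each moment of the probability density proportional to $t^{-\alpha}e^{-t^2/2-ty}$ is bounded over $y\ge-b$. ∎

## 5 Proof of the Main Results

In Sections 5.1–5.3, constants in almost sure estimates may be random.

### 5.1 Proof of Theorem 1 and of Theorem 2(1)

We use two clocks: $\tau_n=\sum_{n_0\le k<n}(1+u_k)/k$, and $\tau_n=\log n$. For either one, write $\tau_{n+1}-\tau_n=(1+v_n)/n$. Thus $v_n=u_n$ for the first clock and $v_n=O(1/n)$ for the second. By Lemma 1, $\tau_n-\log n$ converges almost surely.

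Put $U_n=e^{\tau_n\Gamma}y_n$ and $B_n=n^{-1/2}e^{\tau_n\Gamma}$. Then $\|B_n\|\le n^{\Lambda-1/2+o(1)}\to0$. By (6),
$$\Delta_n=B_n^{-1}(U_{n+1}-U_n)=n^{-1/2}\big(\hat\varepsilon_{n+1}+(v_n-u_n)\Gamma y_n\big)+O(n^{-3/2}).\tag{9}$$
Let
$$Q=\int_0^\infty e^{t(\Gamma-I/2)}\,\Sigma\, e^{t(\Gamma-I/2)^{\mathsf T}}dt.$$
This matrix is positive definite and satisfies $(\Gamma-I/2)Q+Q(\Gamma-I/2)^{\mathsf T}=-\Sigma$. Also $B_n^{-1}B_{n+1}=I+(\Gamma-I/2)/n+O(n^{-1-c})$. In the notation of Lemma 3, it follows that
$$D_n=-\Sigma/n+O(n^{-1-c}),\qquad E_n(\Delta_n\Delta_n^{\mathsf T})=\Sigma/n+O(n^{-1-c}).$$
Hence
$$e_n=O\big(n^{-1-c}+n^{-1/2}|v_n-u_n|\,|y_n|\big).\tag{10}$$

Take the first clock. By (9), the increments of $U_n$ are martingale increments with summable conditional variances, plus summable errors. So $U_n$ converges almost surely to some $U$, which has a density by (10) and Lemma 3.

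With $\tau=\lim(\tau_n-\log n)$, we obtain
$$X_n\to Z:=e^{-\tau\Gamma}U.$$
Also $|X_n-n^\Gamma z_n|\le n^{\Lambda-2\lambda+o(1)}\to0$. If $A$ is invariant, then $Z\in A$ is equivalent to $U\in A$, which proves the assertion on invariant null sets.

If $A$ has zero $(d-1)$-dimensional measure, then $\mathbb R\times A$ has zero $d$-dimensional measure. So does its locally Lipschitz image $\bigcup_te^{t\Gamma}A$. Almost surely $U$ avoids this image, so $Z$ avoids $A$. This proves Theorem 1.

For the second clock, $U_n=X_n\to Z$. The last term of (10) is at most $n^{-1/2-(r+1)\lambda+o(1)}+Cn^{-3/2}$, which is summable when $\lambda>\lambda_*$. Lemma 3 gives Theorem 2(1). ∎

### 5.2 Proof of Theorem 2(3)

We first derive a recursion valid for every $\lambda$. Put $\zeta_n=\ell X_n=n^\mu\ell y_n$ and $R_n=|\zeta_n|$. Applying Theorem 1 to $\ker\ell$ shows that $R_n\to R=|\ell Z|>0$. By (6),
$$\zeta_{n+1}-\zeta_n=-\mu u_n\zeta_n/n+n^{\mu-1}\ell\hat\varepsilon_{n+1}+O(n^{\lambda-2}).$$
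Let $\omega_n=\bar\zeta_n/|\zeta_n|$, with $\omega_n=1$ if $\zeta_n=0$. Expanding the modulus gives
$$R_{n+1}-R_n=-\lambda u_nR_n/n+n^{\lambda-1}m_{n+1}+O(n^{-1-2\nu}),\tag{11}$$
where $m_{n+1}=\operatorname{Re}(\omega_nn^{i\operatorname{Im}\mu}\ell\hat\varepsilon_{n+1})$ are bounded martingale differences.

Now let $\lambda<\lambda_*$, that is, $r\lambda<\nu$. Choose $\rho\in(r\lambda,\nu)$ and use the rule
$$u_n=s_n(R_n)\min\big(K|z_n|^r,\tfrac12\big).$$
Since $n^{-\lambda}R_n=|\ell\Phi(z_n)|\le C|z_n|$, eventually $|u_n|\ge cn^{-r\lambda}$. By (4) and (11), for large $N=2^j$ and $N\le a\le a'\le 2N$,
$$S(a,a')\le-cN^{-1-r\lambda}(a'-a)+CN^{\lambda-1}\sqrt{(a'-a)\log N}+CN^{-2\nu}.$$
Maximising over $a'-a$ gives condition (ii) of Lemma 4 with
$$e_j=CN^{r\lambda-2\nu}\log N=o(N^{-\nu})=o(\delta_j).$$
Condition (i) holds because the increments are $O(N^{\lambda-1})=O(N^{-2\nu})$. Condition (iii) holds because $S(N,2N)\le-cN^{-r\lambda}$ and $r\lambda<\rho$.

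Hence $R$ is a dyadic rational and $R_n-R=O(n^{r\lambda-2\nu}\log n)$. If $d=1$ and $h$ is linear, then $R_n=n^\lambda|z_n|$ and the sign of $z_n$ is eventually constant. This gives (2). ∎

### 5.3 Proof of Theorem 2(2)

Here $r\lambda=\nu$. Put
$$n_j=2^{j^2},\qquad t_j=n_j^\nu,\qquad \psi_j=t_jR_{n_j},\qquad w(t)=\frac{t^r}{1+t^{r+1}}.$$
For each $j\ge1$ with $n_j\ge n_0$, set
$$u_n=A\,n^{-\nu}w(R_n)\sin\psi_j\qquad(n_j\le n<2n_j),$$
and set $u_n=0$ at all other times. Since $n^{-\nu}w(R_n)\le|\ell\Phi(z_n)|^r$, this is a feedback rule when $A\in(0,1]$ is small enough.

Sum (11) from $n_j$ onwards. The windows after the $j$-th contribute $O(n_{j+1}^{-\nu})=o(1/t_j)$. Thus, almost surely,
$$t_jR=\psi_j-\kappa(R)\sin\psi_j+S_j+o(1),\tag{12}$$
where
$$S_j=t_j\sum_{n\ge n_j}n^{\lambda-1}m_{n+1},\qquad \kappa(R)=\frac{A\lambda(1-2^{-\nu})}{\nu}\,R\,w(R)\in(0,1).$$

Pass to a subsequence along which $n_j^{i\operatorname{Im}\mu}$ converges, and put $\omega=\lim_j\omega_{n_j}n_j^{i\operatorname{Im}\mu}$. For $|\zeta|=1$, let $v(\zeta)$ be the variance of $\operatorname{Re}(\zeta\ell Y)$ when $Y$ has covariance $\Sigma$.

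The function $v$ is bounded below on the values that occur. If $\mu$ is real, these values are $\pm1$. Otherwise $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$ are linearly independent, so $v>0$ on the whole circle. By (H4), for $0<a<a'\le\infty$, almost surely
$$t_j^2\sum_{an_j\le n<a'n_j}n^{2\lambda-2}E_nm_{n+1}^2\to V(a,a'):=\int_a^{a'}x^{-1-2\nu}v(\omega x^{i\operatorname{Im}\mu})\,dx.$$

We claim that for every bounded $\mathcal F_\infty$-measurable $W$ and every integer $k\neq0$,
$$E[We^{ik\psi_j}]\to0.\tag{13}$$
Let $M$ be a fixed power of $2$. For large $j$, $u_n$ vanishes on $[n_j/M,n_j)$, so
$$\psi_j=t_jR_{n_j/M}+t_j\sum_{n_j/M\le n<n_j}n^{\lambda-1}m_{n+1}+o(1).$$
Replace $W$ by $E_{n_j/M}W$, at a cost $o(1)$, and apply Lemma 5. This gives
$$\limsup_j|E[We^{ik\psi_j}]|\le\|W\|_\infty\, Ee^{-k^2V(1/M,1)/2}.$$
Since $V(1/M,1)\ge c(M^{2\nu}-1)$, letting $M\to\infty$ proves (13).

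Now let $B$ be a Borel set with $P(R\in B)>0$, and insert (12) into $E[1_B(R)e^{it_jR}]$. Replace $1_B(R)$ by its conditional mean given $\mathcal F_{n_j}$, and $\kappa(R)$ by $\kappa(R_{n_j})$. Condition on $\mathcal F_{n_j}$, apply Lemma 5, and undo the two replacements. We obtain
$$E[1_B(R)e^{it_jR}]=E\big[1_B(R)\,e^{-V(1,\infty)/2}\,e^{i(\psi_j-\kappa(R)\sin\psi_j)}\big]+o(1).$$
The Fourier coefficients of $\psi\mapsto e^{i(\psi-\kappa\sin\psi)}$ are $O(k^{-2})$, uniformly in $\kappa\in[0,1]$. The constant coefficient is
$$J(\kappa)=\frac1{2\pi}\int_0^{2\pi}\sin\psi\,\sin(\kappa\sin\psi)\,d\psi,$$
which is positive for $0<\kappa\le1$. By (13),
$$E[1_B(R)e^{it_jR}]\to E\big[1_B(R)\,e^{-V(1,\infty)/2}J(\kappa(R))\big]>0.$$

By the Riemann–Lebesgue lemma, the law of $R$ restricted to $B$ is not absolutely continuous. As $B$ is arbitrary, the law of $R$ is singular. The preimage of a null set under $z\mapsto|\ell z|$ is null, so the law of $Z$ is singular too. ∎

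### 5.4 Proof of Theorem 3

In this section all constants are deterministic and $n$ is large. Put $\alpha=\alpha(b)$ and
$$\xi_n=\frac{\sqrt{2\nu}}\sigma\,n^\nu(X_n-x).$$
The rule for part 2 is
$$u_n=\operatorname{sgn}\big(X_n(X_n-x)\big)\min\big(K|z_n|^r,\tfrac12\big).\tag{14}$$

*Step 1: one-step expansion.* We always have $|X_{n+1}-X_n|\le Cn^{\lambda-1}$ and $|\xi_{n+1}-\xi_n|\le Cn^{-1/2}$. On $\{|X_n-x|\le1\}$ we have $|z_n|\le Cn^{-\lambda}$, because $\Phi'\ge c$. On this event, (6) gives
$$X_{n+1}-X_n=-\lambda u_nX_n/n+n^{\lambda-1}\hat\varepsilon_{n+1}+O(n^{\lambda-2}),\qquad |u_n|\le Cn^{-\nu}.\tag{15}$$
On the smaller event $\{|\xi_n|\le\log^2n\}$, both $X_n$ and $n^\lambda z_n$ equal $x+O(n^{-c})$. Therefore
$$\xi_{n+1}-\xi_n=\frac\nu n(\xi_n-\beta_n)+\sqrt{\frac{2\nu}n}\,\frac{\hat\varepsilon_{n+1}}\sigma+O(n^{-1-c}),$$
where $\beta_n$ is $\sqrt{2/\nu}\,\lambda n^\nu u_nX_n/\sigma$ truncated to $[-b,b]$. Under (14), we may take $\beta_n=b\operatorname{sgn}\xi_n$.

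Let $\Psi$ be either the function $F$ of Lemma 6 or $G(\xi)=1/\cosh\xi$. Both satisfy $|\Psi^{(k)}|\le C(1+|\xi|)^k\Psi$ for $k\le3$, and $\Psi\le Ce^{-|\xi|}$. Taylor's formula and (H4) give
$$E_n\Psi(\xi_{n+1})=\big(1+O(n^{-1-c})\big)\Psi(\xi_n)+\frac\nu n\big(\Psi''(\xi_n)+(\xi_n-\beta_n)\Psi'(\xi_n)\big)+O(n^{-3}).\tag{16}$$
This also holds on $\{|\xi_n|>\log^2n\}$, where every term is $O(n^{-3})$.

*Step 2: bounds on the test functions.* By (8), $F''+(\xi-\beta)F'\le-\alpha F$ for $|\beta|\le b$, with equality for $\beta=b\operatorname{sgn}\xi$. So (16) and Chung's lemma give $EF(\xi_n)\le Cn^{-\nu\alpha}$.

For $G$ and $|\beta|\le b$,
$$G''+(\xi-\beta)G'\le(1+b-\xi\tanh\xi)G\le-2G+CF.$$
The last inequality holds because $F$ is bounded below on compact sets. Since $2\nu>\nu\alpha$, a second application of Chung's lemma gives
$$EG(\xi_n)\le Cn^{-\nu\alpha}.\tag{17}$$

*Step 3: passage to $Z$.* Put $T(y)=\min(|y-x|,1)$ and
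$$M_n=\sup_{m\ge n}\Big|\sum_{k=n}^mk^{\lambda-1}\hat\varepsilon_{k+1}\Big|.$$
The maximal form of Azuma's inequality gives $P(M_n>tn^{-\nu}\mid\mathcal F_n)\le2e^{-ct^2}$. We claim that
$$|T(Z)-T(X_n)|\le2M_n+Cn^{-\nu}.\tag{18}$$

By (15), the right side bounds the displacement during any stay in $(x-1,x+1)$ after time $n$, including the steps of entry and exit. Fix $m>n$. If the path remains in this interval between times $n$ and $m$, the bound holds for $|T(X_m)-T(X_n)|$ directly. Otherwise, consider the first and last times in $[n,m]$ at which the path is outside. They show that $T(X_n)$ and $T(X_m)$ both lie in $[1-2M_n-Cn^{-\nu},1]$. Letting $m\to\infty$ proves (18).

Since $n^\nu T(X_n)=\min(\sigma|\xi_n|/\sqrt{2\nu},\,n^\nu)$, it follows that
$$P(|Z-x|\le n^{-\nu}\mid\mathcal F_n)\le CG(\xi_n)+Cn^{-3}.$$
Together with (17), this proves part 1.

*Step 4: the target is accessible.* We show that $P(|\xi_N|\le1)>0$ for arbitrarily large $N$.

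Choose $\varrho$ small. When $|z_n|\le\varrho$, the variable $\varepsilon_{n+1}$ is bounded and conditionally centred, with conditional variance at least $\sigma^2/2$. By (5), each of the two events $\pm(z_{n+1}-z_n)\ge c/n$ then has conditional probability at least $c$.

The curve $z_n^*=\Phi^{-1}(xn^{-\lambda})$ tends to $0$ and has increments $o(1/n)$. Start at a large time at which $P(|z_n|\le\varrho/2)>0$, and require each step to move at least $c/n$ towards this curve. The path stays in $[-\varrho,\varrho]$. Since $\sum1/n=\infty$, it comes within $C/N$ of $z_N^*$ at some time $N$, after a bounded number of steps. This has positive probability and implies $|\xi_N|\le1$.

*Step 5: the lower bound.* Under (14), equations (8) and (16) give
$$E_nF(\xi_{n+1})\ge(1-\nu\alpha/n-Cn^{-1-c})F(\xi_n)-Cn^{-3}.$$
Iterating, we get $n^{\nu\alpha}E_NF(\xi_n)\ge cF(\xi_N)-C/N$ for $n\ge N$, with constants independent of $N$. By Step 4, $EF(\xi_n)\ge cn^{-\nu\alpha}$ for large $n$.

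Since $F/G\to0$ at infinity, (17) provides $L$ such that $\{|\xi_n|>L\}$ contributes at most half of $EF(\xi_n)$. Hence $P(|\xi_n|\le L)\ge cn^{-\nu\alpha}$. By (18), there is $L'$ such that
$$P(|Z-x|\le L'n^{-\nu}\mid\mathcal F_n)\ge\tfrac12\quad\text{on }\{|\xi_n|\le L\}.$$
This proves part 2. ∎

## 6 Proof of Theorem 4

Let $\varepsilon_{n+1}$ be the indicator that the added ball is white, minus $f(Z_n)$. With $z_n=Z_n-\theta$,
$$z_{n+1}=z_n+\frac{-\lambda z_n+g(Z_n)+\varepsilon_{n+1}}{n+1}.\tag{19}$$
This is (5) with $h(x)=\lambda(x-\theta)$, $\Sigma=\theta(1-\theta)$ and $u_n=-g(Z_n)/(\lambda z_n)$, where $u_n=0$ if $z_n=0$. Part 1 therefore follows from Section 5. We turn to part 2.

*Construction.* Choose $\beta$, $\eta>0$ and $A>0$ such that
$$\max\big((r+1)\lambda,(2+\eta)\chi\big)<\beta<\tfrac12,\qquad \sum_{m\ge2}m^{\beta-\lambda A}\le\tfrac1{16}.$$
Put $\rho=\beta-\lambda\in(0,\nu)$, and let $s_n$ be the corresponding functions of Lemma 4.

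Let $p_0$ be large. Call $x=k/p$ *marked* if $p\ge p_0$ is prime, $0<k<p$, and
$$t(x):=p^\lambda|x-\theta|\in[1/\log p,\ \log p].$$
Give such a point the height
$$H(x)=-\operatorname{sgn}(x-\theta)\,s_p(t(x))\,t(x)^Ap^{-\beta}\log^2p .$$
Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $[-1,1]$, with $\phi(0)=1$. Define
$$g(y)=\sum_{x=k/p\text{ marked}}H(x)\,\phi\big(p^{2+\eta}(y-x)\big).$$

*Regularity.* On the support of a bump with denominator $p$,
$$\frac{p^{-\lambda}}{2\log p}\le|y-\theta|\le2p^{-\lambda}\log p.\tag{20}$$
Distinct marked points with denominators $p\le p'$ are at least $1/(pp')$ apart. If their bumps met, we would have $p'\ge p^{1+\eta}/2$. For large $p_0$ this contradicts (20). So the supports are disjoint. By (20) they accumulate only at $\theta$, and $g$ is $C^\infty$ away from $\theta$.

Each bump has $\chi$-Hölder seminorm at most $Cp^{(2+\eta)\chi-\beta}(\log p)^{A+2}$, which is bounded in $p$. Hence $g$ is $\chi$-Hölder. On a bump we also have
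$$\frac{|g(y)|}{|y-\theta|^{1+r}}\le Cp^{(r+1)\lambda-\beta}(\log p)^{A+3+r}.$$
So $|g(y)|\le\frac\lambda2|y-\theta|^{1+r}$ on $[0,1]$ when $p_0$ is large. Then $f(y)$ lies between $\theta$ and $y$, and $f$ is an urn function.

By (19), $V_n=z_n^2$ satisfies (1), so $Z_n\to\theta$. By part 1, $R_n=n^\lambda|z_n|$ converges almost surely to $R\in(0,\infty)$. We now work on such a path and take $n$ large.

*The urn meets a bump only at its centre.* Suppose $Z_n$ lies in the bump of $k/p$ and $Z_n\neq k/p$. Then $1/(pn)\le p^{-2-\eta}$, so $n\ge p^{1+\eta}$. By (20),
$$R_n\ge \frac{n^{\lambda\eta/(1+\eta)}}{2\log n},$$
which is impossible for large $n$. Therefore $g(Z_n)\ne0$ only if $Z_n$ is a marked point $k/p$. In that case $n=mp$ for an integer $m\ge1$, and $t(Z_n)=m^{-\lambda}R_n$.

*The prime times dominate.* The sign of $z_n$ is eventually constant. So (19) gives
$$s_n(R_n)(R_{n+1}-R_n)=b_n+n^{\lambda-1}\varepsilon'_{n+1}+O(n^{\lambda-2}),$$
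where the $\varepsilon'_{n+1}=s_n(R_n)\operatorname{sgn}(z_n)\varepsilon_{n+1}$ are bounded martingale differences, and
$$b_n=n^{\lambda-1}s_n(R_n)\operatorname{sgn}(z_n)\,g(Z_n).$$

Let $N=2^j\le n<2N$ and $L_N=R^AN^{-1-\rho}\log N$. If $n$ is prime, then $Z_n$ is marked, and
$$b_n=-R_n^An^{-1-\rho}\log^2n\le-\tfrac14L_N\log n.$$
If $n=mp$ with $m\ge2$ and $Z_n=k/p$ is marked, then
$$|b_n|=R_n^An^{-1-\rho}m^{\beta-\lambda A}\log^2p\le2L_N\,m^{\beta-\lambda A}\log p.$$

We use the prime number theorem in the form $\sum_{p\le x}\log p=x+O(x/\log^2x)$. Uniformly in $m\ge1$ and $N\le a\le a'\le2N$, it gives
$$\sum_{a/m\le p<a'/m}\log p=\frac{a'-a}m+O(N/\log^2N).$$
By the choice of $A$,
$$\sum_{a\le n<a'}b_n\le-\tfrac18L_N(a'-a)+O(N^{-\rho}/\log N).$$
By (4), the remaining terms contribute $O(N^{-\nu}\sqrt{\log N})$ to $S(a,a')$.

Since $\rho<\nu$, conditions (i) and (ii) of Lemma 4 hold with $e_j=CN^{-\rho}/\log N$. Also $S(N,2N)\le-cN^{-\rho}\log N$, which gives (iii). Hence $R=|Z|$ is a dyadic rational. ∎

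## 7 Examples

### 7.1 A Linear Robbins–Monro Algorithm

Let $d=r=1$ and $h(x)=\lambda(x-\Theta)$ with $\lambda<1/4$. Take the noise i.i.d. and uniform on a small centred interval, as in Section 1.3. Under the rule of Theorem 2(3), each $Z_n$ with $n>n_0$ has a density, while $Z$ is a dyadic rational. By (2),
$$\sqrt n\,\big(Z_n-\Theta-n^{-\lambda}Z\big)\to0\quad\text{almost surely}.$$
No centring $U+n^{-\lambda}V$ with random $U,V$ can therefore give a non-degenerate Gaussian limit at the scale $n^{-1/2}$. For $\lambda<1/4$, the second-order central limit theorem [IL18, Theorem 4] needs a stronger condition on the steps than (A3), even for a linear drift.

### 7.2 Friedman's Urn With Adapted Weights

Let an urn have total mass $T_n$ and white proportion $Z_n$, for $n\ge2$. Draw a colour proportionally to its mass. Add the mass $T_n(1+u_n)/(n-1-u_n)$ to that colour with probability $1-\lambda/2$, and to the other colour otherwise.

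For any feedback rule and $0<\lambda<1/2$, this is an admissible algorithm with $h(x)=\lambda(x-\frac12)$, $\sigma^2=\frac14$ and steps $(1+u_n)/n$. The added masses converge to a positive limit, because $\sum|u_n|/n<\infty$. For $r=1$, the limit $Z$ always has a density when $\lambda>1/4$. It can be singular without atoms when $\lambda=1/4$, and purely atomic when $\lambda<1/4$.

## 8 Discussion

Under (H1), (H2) and (H4), assumption (A3) of [IL18] guarantees a density exactly when $\lambda>1/4$. In dimension one it guarantees the absence of atoms exactly when $\lambda\ge1/4$. In higher dimensions there are never atoms. For a given $\lambda$, the exponents $r$ in (H3) that guarantee a density are exactly those with $r>1/(2\lambda)-1$.

The counterexamples use designed steps, or an urn function that oscillates rapidly near $\theta$. They do not assert singularity for urns with a fixed replacement matrix. We have not treated the case $\Lambda\ge2\lambda$ or a degenerate $\Sigma$. We also leave open the smallest Hausdorff dimension of the law at $\lambda=\lambda_*$, and the best Hölder exponent in Theorem 4(2).
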